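# A Short Proof of the Unified Regret Bound for High Dimensional Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse, low-rank and group-sparse contextual bandits can all be treated by one explore-then-commit algorithm, for which Li, Barik and Honorio proved a problem-independent regret bound. In this work, we give a self-contained half-page proof of that bound, in a slightly stronger form. The idea is to move the noise into the regularizer. The noise term is linear, so the modified regularizer is still subadditive and decomposable, and one chain of triangle inequalities controls the estimation error. We also derive the rates for the LASSO, low-rank, group-sparse and multi-agent bandits from one elementary concentration lemma.

## 1 Introduction

Contextual bandits model sequential decisions in areas such as advertising and medicine. At every round a learner sees a feature vector for each arm, pulls one arm, and receives a noisy reward governed by an unknown parameter. When there are many features, learning relies on low-dimensional structure in that parameter.

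Sparse parameters have been studied by Bastani and Bayati (2020) and Hao et al. (2020), among others, and low-rank parameters by Jun et al. (2019) and Lu et al. (2021). Li et al. (2021) covered these problems with a single algorithm, Explore-the-Structure-Then-Commit (ESTC). Their main result, Theorem 3.1, bounds its regret for any differentiable convex loss and any decomposable regularizer.

Although the algorithm is simple, its analysis imports three lemmas from Negahban et al. (2012). One bounds the deviation of the regularizer, one places the error in a constraint set, and one localizes the error to a ball. The analysis then checks that a quadratic is positive on the boundary of that ball, and passes to the regret through a decomposition into indicator functions. Can the same bound be reached without these steps? We show that it can.

The closest argument is the "basic inequality" for the LASSO (Bickel et al., 2009; Bühlmann and van de Geer, 2011), extended to other norms by van de Geer (2014). From it we borrow the idea of reading one inequality twice, first for the constraint set and then for the error. As we recall, Fan et al. (2020) treat general losses in this way, so we do not claim the removal of localization as new. These proofs estimate the noise and the penalty separately and then combine the estimates. We make a single estimate for their sum. We have not seen this device used for this purpose, although it is elementary and may be folklore.

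Our contributions are the following.

- We prove Theorem 3.1 of Li et al. (2021), including its tolerance and approximation terms, without using any outside result. A maximum replaces the sum in their error term. The whole proof is Appendix A, and Table 1 compares it with earlier arguments.
- We control both required events in all four applications with one lemma. Matrix Bernstein inequalities, truncation and concentration of Lipschitz functions are not needed. The main theorem does not depend on this part.

**Table 1.** Proofs of error bounds for regularized estimators.

| Work | Loss and norm | Intermediate results | Noise and penalty are estimated |
|---|---|---|---|
| Bickel et al. (2009) | squared, $l_1$ | basic inequality | separately |
| van de Geer (2014), for a sharp prediction bound | squared, weakly decomposable | variational inequality | separately |
| Li et al. (2021), with Negahban et al. (2012) | convex, decomposable | deviation, constraint set, localization | separately, in two passes |
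| **This paper** | **convex, decomposable** | **none** | **together, once** |

## 2 Preliminaries

This section fixes the setting, which is that of Li et al. (2021).

**Notations.** Parameters and contexts lie in $\mathbb R^p$, and matrices are identified with vectors. The error norm is $\|\cdot\|$. The regularization norm is $R$, with dual $R^*(g)=\sup_{R(\theta)\le1}\langle g,\theta\rangle$. Given subspaces $\mathcal M\subseteq\overline{\mathcal M}$, subscripts denote projections, which satisfy

$$
\theta=\theta_{\mathcal M}+\theta_{\mathcal M^\perp}=\theta_{\overline{\mathcal M}}+\theta_{\overline{\mathcal M}^\perp},\qquad \|\theta_{\overline{\mathcal M}}\|\le\|\theta\|. \tag{1}
$$

This is automatic when $\|\cdot\|$ is induced by the inner product, as in Negahban et al. (2012) and in all four applications. We allow any norm for which (1) holds. Li et al. (2021, Appendix F) also use (1), and our Appendix C shows that the theorem is false without it.

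**Multiarmed Contextual Bandits.** At round $t$, the learner sees contexts $x_{t,1},\dots,x_{t,K}$, chooses an arm $a_t$, and receives $y_t=f(x_{t,a_t},\theta^*)+\epsilon_t$. With $a_t^*\in\operatorname{argmax}_a f(x_{t,a},\theta^*)$, define

$$
r_t=f(x_{t,a_t^*},\theta^*)-f(x_{t,a_t},\theta^*),\qquad \operatorname{Regret}(T)=\sum_{t=1}^T r_t .
$$

**Optimization Problem.** The first $T_0\le T$ rounds determine a convex differentiable loss $L$. For $\lambda>0$ and a parameter domain $\mathbf\Theta$ containing $\theta^*$, the estimator is any

$$
\hat\theta\in\operatorname{argmin}_{\theta\in\mathbf\Theta}\{L(\theta)+\lambda R(\theta)\}. \tag{2}
$$

Only one estimator is computed, so we omit the subscript $T_0$ used by Li et al. (2021).

**High Dimensional Statistics.** The following notions are taken from Negahban et al. (2012).

**Definition 1.** The norm $R$ is *decomposable* if $R(u+w)=R(u)+R(w)$ whenever $u\in\mathcal M$ and $w\in\overline{\mathcal M}^\perp$. We assume this throughout.

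**Definition 2.** The *constraint set* is

$$
\mathbb C=\{\Delta: R(\Delta_{\overline{\mathcal M}^\perp})\le 3R(\Delta_{\overline{\mathcal M}})+4R(\theta^*_{\mathcal M^\perp})\}.
$$

**Definition 3.** Let $B(\theta)=L(\theta)-L(\theta^*)-\langle\nabla L(\theta^*),\theta-\theta^*\rangle$. The loss is *restricted strongly convex* (RSC), with curvature $\alpha>0$ and tolerance $Z=Z(\theta^*)\ge0$, if

$$
B(\theta^*+\Delta)\ge\alpha\|\Delta\|^2-Z\quad\text{for all }\Delta\in\mathbb C .
$$

**Definition 4.** The *subspace compatibility constant* is the least $\phi\ge0$ such that $R(z)\le\phi\|z\|$ for all $z\in\overline{\mathcal M}$.

## 3 Main results

Fix $\alpha$ and $Z$. Our results are stated in terms of the two events

$$
\mathcal A=\{\lambda\ge2R^*(\nabla L(\theta^*))\},\qquad \mathcal E=\{L\text{ is RSC with curvature }\alpha\text{ and tolerance }Z\}
$$

and the radius

$$
\rho=\max\left\{\frac{3\lambda\phi}{\alpha},\ \sqrt{\frac{2Z+4\lambda R(\theta^*_{\mathcal M^\perp})}{\alpha}}\right\}.
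$$

### 3.1 Oracle inequality

We begin with the estimation error.

**Lemma 3.1 (Oracle Inequality).** *On $\mathcal A\cap\mathcal E$, every solution of (2) satisfies $\|\hat\theta-\theta^*\|\le\rho$.*

**Remark 3.1.** The proof is in Appendix A.1. It evaluates the objective only at $\hat\theta$ and $\theta^*$, and uses convexity only to get $B(\hat\theta)\ge0$.

### 3.2 The general algorithm

We analyze the algorithm of Li et al. (2021) without change.

> **Algorithm 1 (ESTC).** Input: $T_0,\lambda,L,R,f$.
>
> 1. In rounds $1,\dots,T_0$, pull a uniformly random arm and record its context and reward.
> 2. Compute $\hat\theta$ from (2).
> 3. In rounds $T_0+1,\dots,T$, pull $a_t\in\operatorname{argmax}_a f(x_{t,a},\hat\theta)$.

### 3.3 Regret analysis

The regret bound rests on two assumptions.

**Assumption 1.** Every context satisfies $\|x\|\le k_1$.

**Assumption 2.** For all contexts $x,x'$ and all $\theta\in\mathbf\Theta$,

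$$
|f(x,\theta^*)-f(x',\theta^*)|\le C_1\|x-x'\|,\qquad |f(x,\theta)-f(x,\theta^*)|\le C_2\|\theta-\theta^*\| .
$$

The second assumption holds in particular if $f$ is $C_1$-Lipschitz in $x$ and $C_2$-Lipschitz in $\theta$, as Li et al. (2021) assume.

**Theorem 3.1 (Problem Independent Regret Bound).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\mathbb E[\operatorname{Regret}(T)]\le 2C_1k_1T_0+(T-T_0)\big[2C_1k_1\,\mathbb P(\mathcal A^c\cup\mathcal E^c)+2C_2\rho\big]. \tag{3}
$$

*In particular,*

$$
\begin{aligned}
\mathbb E[\operatorname{Regret}(T)]\le{}&2C_1k_1T_0+2C_1k_1\sum_{t=T_0}^T\big[\mathbb P(\mathcal A^c)+\mathbb P(\mathcal E^c)\big]\\
&+2C_2\sum_{t=T_0}^T\sqrt{9\frac{\lambda^2}{\alpha^2}\phi^2+\frac1\alpha\big[2Z+4\lambda R(\theta^*_{\mathcal M^\perp})\big]} .
\end{aligned} \tag{4}
$$

**Proof Sketch.** Up to a constant, the objective in (2) is $B+\frac\lambda2Q$, where

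$$
Q(\theta)=2R(\theta)+\tfrac2\lambda\langle\nabla L(\theta^*),\theta\rangle .
$$

The function $Q$ is subadditive and decomposable, and on $\mathcal A$ it lies between $R$ and $3R$. The triangle inequality for $Q$ shows that $\frac2\lambda B(\hat\theta)$ is at most the slack of $\hat\theta-\theta^*$ in the inequality defining $\mathbb C$. Since $B\ge0$, the error lies in $\mathbb C$, and RSC turns the same estimate into Lemma 3.1. Finally, a greedy round loses at most $2C_2\|\hat\theta-\theta^*\|$. $\square$

**Remark 3.2.** Inequality (4) is Theorem 3.1 of Li et al. (2021), and Appendix A gives the complete proof. The proof also explains the constants. The coefficients $1,3,4$ in $\mathbb C$ are those in $R\le Q\le3R$ and $Q(v)+Q(-v)=4R(v)$. The coefficients $9,2,4$ in (4) arise from bounding a sum of two terms by twice the larger one.

### 3.4 High probability events

To obtain rates, we must bound the two failure probabilities. We do so in the *normalized linear model* of Li et al. (2021, Section 4):

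- The norm $\|\cdot\|$ is Euclidean, $f(x,\theta)=\langle x,\theta\rangle$, $\|x\|\le1$ and $\|\theta^*\|\le1$. Thus $k_1=C_1=C_2=1$.
- The loss is $L(\theta)=\frac1{2T_0}\sum_{t\le T_0}(y_t-\langle x_{t,a_t},\theta\rangle)^2$.
- The contexts of each round are drawn from a fixed joint law, independently of the past.
- Given the past and the current contexts and action, $\mathbb E e^{c\epsilon_t}\le e^{c^2\sigma^2/2}$ for all real $c$, where $\sigma>0$.

**Assumption 3 (Restricted Eigenvalue Condition).** For some $\alpha_0>0$, the matrix $\Sigma=\frac1K\sum_a\mathbb E[x_{t,a}x_{t,a}^\top]$ satisfies $\Delta^\top\Sigma\Delta\ge\alpha_0\|\Delta\|^2$ on $\mathbb C$.

**Lemma 3.2.** *In the normalized linear model, suppose that Assumption 3 holds and that $R^*\le\kappa\|\cdot\|$. With $\alpha=\alpha_0/4$ and $Z=0$,*

$$
\mathbb P(\mathcal A^c)\le\sqrt3\,e^{-T_0\lambda^2/(12\kappa^2\sigma^2)},\qquad \mathbb P(\mathcal E^c)\le\sqrt3\,e^{-T_0\alpha_0^2/24}.
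$$

This lemma and the remaining results are proved in Appendix B.

## 4 Applications on existing problems

The structure of a problem now enters only through $\kappa\phi$. We state one corollary and then evaluate this product in each case.

**Corollary 4.1.** *In the setting of Lemma 3.2, let $\theta^*\in\mathcal M$, $\psi\ge\max\{1,\kappa\phi\}$ and $T\ge3$. Choose*

$$
T_0=\min\{T,\lceil(\psi T)^{2/3}\log^{1/3}T\rceil\},\qquad\lambda=2\kappa\sigma\sqrt{(\log T)/T_0}.
$$

*Then $\mathbb E[\operatorname{Regret}(T)]=\mathcal O\big((\psi T)^{2/3}\log^{1/3}T\big)$, where the constant depends only on $\sigma$ and $\alpha_0$.*

### 4.1 LASSO bandit

Let $\theta^*$ have $s\ge1$ nonzero entries and let $R$ be the $l_1$ norm. Take $\mathcal M=\overline{\mathcal M}$ to be the vectors supported on those entries. Then $R$ is decomposable, $\kappa=1$ and $\phi=\sqrt s$. The regret is $\mathcal O(s^{1/3}T^{2/3}\log^{1/3}T)$.

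### 4.2 Low-rank matrix bandit

Let $\Theta^*\in\mathbb R^{d_1\times d_2}$ have rank $r\ge1$, column space $U$ and row space $V$, and let $R$ be the nuclear norm. Take $\mathcal M$ to be the matrices with columns in $U$ and rows in $V$. Take $\overline{\mathcal M}^\perp$ to be those with columns in $U^\perp$ and rows in $V^\perp$.

A sum of one matrix of each kind is block diagonal in suitable orthonormal bases, so $R$ is decomposable. The dual norm is the operator norm, so $\kappa=1$. Matrices in $\overline{\mathcal M}$ have rank at most $2r$, so $\phi\le\sqrt{2r}$. The regret is $\mathcal O(r^{1/3}T^{2/3}\log^{1/3}T)$.

### 4.3 Group-sparse matrix bandit

Let $\Theta^*\in\mathbb R^{d_1\times d_2}$ have $s\ge1$ nonzero rows, and let $R$ be the $l_{1,q}$ norm, the sum of the $l_q$ norms of the rows. Take $\mathcal M=\overline{\mathcal M}$ to be the matrices supported on those rows, so that $R$ is decomposable. Comparing the $l_q$ and $l_2$ norms of each row gives

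$$
\kappa=\max\{1,d_2^{1/2-1/q}\},\qquad \phi=\sqrt s\max\{1,d_2^{1/q-1/2}\}.
$$

The regret is $\mathcal O(d_2^{|1-2/q|/3}s^{1/3}T^{2/3}\log^{1/3}T)$.

**Remark 4.1.** With our tuning, these rates are no larger than those in Corollaries 4.1–4.3 of Li et al. (2021). Like theirs, they treat $\alpha_0$ as a constant, which can conceal dependence on the dimension. Since $\operatorname{trace}\Sigma\le1$ and $\overline{\mathcal M}\subseteq\mathbb C$, we always have $\alpha_0\le1/\dim\overline{\mathcal M}$. For low-rank matrices this gives $\alpha_0\le1/(r(d_1+d_2-r))$.

## 5 Application on the multi-agent LASSO bandit

Suppose that $d_2$ agents each face a normalized linear model in $\mathbb R^{d_1}$. Their parameters are the columns of a matrix $\Theta^*$ with $s\ge1$ nonzero rows. The agents explore uniformly, minimize the sum of their losses with the $l_{1,2}$ penalty, and then act greedily. Li et al. (2021) repeat their regret analysis for this problem, but it is a special case of Theorem 3.1.

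We read Assumption 3 as $\sum_k\Delta_k^\top\Sigma_k\Delta_k\ge\alpha_0\|\Delta\|^2$ on $\mathbb C$. Here $\Delta_k$ is the $k$th column of $\Delta$, and $\Sigma_k$ is the matrix $\Sigma$ of agent $k$.

**Theorem 5.1.** *Under this assumption, let $T\ge3$, take $T_0$ from Corollary 4.1 with $\psi=\sqrt s$, and set $\lambda=2\sigma\sqrt{d_2(\log T)/T_0}$. If $T_0\ge48\alpha_0^{-2}\log d_2$, the total expected regret is $\mathcal O(d_2s^{1/3}T^{2/3}\log^{1/3}T)$.*

---

# Supplementary Materials

## A Proof of the Main Theorem

### A.1 Proof of Lemma 3.1

**Proof.** Let $Q(\theta)=2R(\theta)+\frac2\lambda\langle\nabla L(\theta^*),\theta\rangle$, so that $L+\lambda R$ and $B+\frac\lambda2Q$ differ by a constant. As $Q$ is $2R$ plus a linear function, it is subadditive and decomposable, and $Q(\theta)+Q(-\theta)=4R(\theta)$. On $\mathcal A$ the linear part is at most $R$ in absolute value, so $R\le Q\le3R$.

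Using (1), write $\theta^*=u+v$ along $(\mathcal M,\mathcal M^\perp)$ and $\Delta:=\hat\theta-\theta^*=z+w$ along $(\overline{\mathcal M},\overline{\mathcal M}^\perp)$. Since $Q(u)+Q(w)=Q(u+w)$ and $u+w=\hat\theta-z-v$, subadditivity gives

$$
Q(\theta^*)+Q(w)\le Q(u+w)+Q(v)\le Q(\hat\theta)+Q(-z)+Q(-v)+Q(v).
$$

Convexity of $L$, minimality of $\hat\theta$ (with $B(\theta^*)=0$), and the last display give, in turn,

$$
0\le\tfrac2\lambda B(\hat\theta)\le Q(\theta^*)-Q(\hat\theta)\le3R(z)+4R(v)-R(w). \tag{5}
$$

The two ends of (5) say that $\Delta\in\mathbb C$. So on $\mathcal E$, using (5) again with $R(z)\le\phi\|z\|\le\phi\|\Delta\|$,

$$
\alpha\|\Delta\|^2\le B(\hat\theta)+Z\le\tfrac32\lambda\phi\|\Delta\|+\big(Z+2\lambda R(v)\big).
$$

One of the two terms on the right is at least $\frac\alpha2\|\Delta\|^2$. If it is the first, then $\|\Delta\|\le3\lambda\phi/\alpha$. If it is the second, then $\|\Delta\|^2\le(2Z+4\lambda R(v))/\alpha$. $\square$

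### A.2 Proof of Theorem 3.1

**Proof.** We use the two standard one-round bounds, as do Li et al. (2021). In every round, $r_t\le C_1\|x_{t,a_t^*}-x_{t,a_t}\|\le2C_1k_1$. For $t>T_0$, the arm $a_t$ maximizes $f(x_{t,a},\hat\theta)$, so

$$
r_t\le\big[f(x_{t,a_t^*},\theta^*)-f(x_{t,a_t^*},\hat\theta)\big]+\big[f(x_{t,a_t},\hat\theta)-f(x_{t,a_t},\theta^*)\big]\le2C_2\|\hat\theta-\theta^*\|.
$$

By Lemma 3.1, $\mathbb E r_t\le2C_1k_1\mathbb P(\mathcal A^c\cup\mathcal E^c)+2C_2\rho$ for $t>T_0$. Summing over all rounds gives (3). The union bound and $\max\{a,b\}\le\sqrt{a^2+b^2}$ then give (4). $\square$

## B Proofs for the Applications

### B.1 Notations and Technical Lemma

Write $n=T_0$, $x_t=x_{t,a_t}$ and $\hat\Sigma=\frac1n\sum_{t\le n}x_tx_t^\top$. Here $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. In the linear model,

$$
\nabla L(\theta^*)=-\frac1n\sum_{t\le n}\epsilon_tx_t,\qquad B(\theta^*+\Delta)=\tfrac12\Delta^\top\hat\Sigma\Delta .
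$$

The next lemma uses Gaussian linearization, as in Hsu et al. (2012).

**Lemma B.1.** *Let $z_1,\dots,z_n$ be fixed vectors of norm at most $1$. Let $\xi\in\mathbb R^n$ be random, with $\mathbb Ee^{\langle c,\xi\rangle}\le e^{\|c\|^2/2}$ for all $c\in\mathbb R^n$. Then $S=\sum_t\xi_tz_t$ satisfies $\mathbb Ee^{\|S\|^2/(3n)}\le\sqrt3$.*

**Proof.** Let $g$ be an independent standard Gaussian vector. Then

$$
\mathbb Ee^{\|S\|^2/(3n)}=\mathbb Ee^{\sqrt{2/(3n)}\,\langle g,S\rangle}\le\mathbb Ee^{\sum_t\langle g,z_t\rangle^2/(3n)}\le\frac1n\sum_t\mathbb Ee^{\langle g,z_t\rangle^2/3}\le\sqrt3 .
$$

The steps use the Gaussian moment generating function, the hypothesis on $\xi$, Jensen's inequality, and the identity $\mathbb Ee^{\langle g,z\rangle^2/3}=(1-\frac23\|z\|^2)^{-1/2}$. $\square$

### B.2 Proof of Lemma 3.2

**Proof.** The vectors $x_1,\dots,x_n$ are i.i.d. with second moment $\Sigma$. Those after round $t$ are independent of the history through round $t$, so conditioning on them preserves the sub-Gaussian bound for $\epsilon_t$. By the tower property, $\xi=(\epsilon_t/\sigma)_{t\le n}$ satisfies the hypothesis of Lemma B.1 given $x_1,\dots,x_n$. Hence

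$$
\mathbb E\exp\big(n\|\nabla L(\theta^*)\|^2/(3\sigma^2)\big)\le\sqrt3. \tag{6}
$$

On $\mathcal A^c$ we have $\|\nabla L(\theta^*)\|>\lambda/(2\kappa)$, so Markov's inequality gives the first claim.

For the second claim we use symmetrization (see Ledoux and Talagrand, 1991). Let $(\tilde x_t)$ be an independent copy of $(x_t)$, and set $z_t=(x_tx_t^\top-\tilde x_t\tilde x_t^\top)/\sqrt2$. These matrices are independent and symmetrically distributed, and

$$
\|z_t\|^2=\tfrac12\big(\|x_t\|^4+\|\tilde x_t\|^4\big)-\langle x_t,\tilde x_t\rangle^2\le1 .
$$

Now let $\xi_t$ be independent uniform signs. They satisfy the hypothesis of Lemma B.1 because $\cosh c\le e^{c^2/2}$. Jensen's inequality and that lemma, applied given $(z_t)$, yield

$$
\mathbb Ee^{n\|\hat\Sigma-\Sigma\|^2/6}\le\mathbb Ee^{\|\sum_tz_t\|^2/(3n)}=\mathbb Ee^{\|\sum_t\xi_tz_t\|^2/(3n)}\le\sqrt3 .
$$

By Markov's inequality,

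$$
\mathbb P\big(\|\hat\Sigma-\Sigma\|>\alpha_0/2\big)\le\sqrt3\,e^{-n\alpha_0^2/24}. \tag{7}
$$

Outside this event, Assumption 3 gives $\frac12\Delta^\top\hat\Sigma\Delta\ge\frac{\alpha_0}4\|\Delta\|^2$ on $\mathbb C$, so $\mathcal E$ holds. $\square$

### B.3 Proof of Corollary 4.1

**Proof.** If $n=T$, the regret is at most $2n$, which suffices. Otherwise apply (3) with $\rho=12\lambda\phi/\alpha_0$. Lemma 3.2 gives $\mathbb P(\mathcal A^c)\le\sqrt3\,T^{-1/3}$. Since $e^{-x}\le1/x$ for $x>0$, it also gives $\mathbb P(\mathcal E^c)\le24\sqrt3/(\alpha_0^2n)$. Therefore

$$
\mathbb E[\operatorname{Regret}(T)]\le2n+2\sqrt3\,T^{2/3}+\frac{48\sqrt3\,T}{\alpha_0^2n}+\frac{48\sigma\psi T}{\alpha_0}\sqrt{\frac{\log T}n}. \tag{8}
$$

For $n=\lceil(\psi T)^{2/3}\log^{1/3}T\rceil$, each term is at most of the claimed order. $\square$

### B.4 Proof of Theorem 5.1

**Proof.** Regard a tuple of actions as one arm. Its context $X$ has the agents' chosen contexts as columns, and $f(X,\Theta)=\langle X,\Theta\rangle$. The greedy tuple consists of the agents' greedy actions, so Theorem 3.1 applies with $k_1=C_1=C_2=\sqrt{d_2}$ and $\phi=\sqrt s$. Take $\alpha=\alpha_0/4$ and $Z=0$.

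Each column of $\nabla L(\Theta^*)$ satisfies (6). Jensen's inequality over the columns gives

$$
\mathbb E\exp\big(n\|\nabla L(\Theta^*)\|^2/(3\sigma^2d_2)\big)\le\sqrt3 .
$$

Since $R^*\le\|\cdot\|$, it follows that $\mathbb P(\mathcal A^c)\le\sqrt3\,T^{-1/3}$.

The event $\mathcal E$ holds when $\|\hat\Sigma_k-\Sigma_k\|\le\alpha_0/2$ for every $k$. By (7) and the condition on $T_0$,

$$
\mathbb P(\mathcal E^c)\le\sqrt3\,d_2e^{-n\alpha_0^2/24}\le\sqrt3\,e^{-n\alpha_0^2/48}.
$$

Thus (3) is at most $2d_2$ times the right side of (8) with $\psi=\sqrt s$, which proves the claim when $n<T$. When $n=T$, the bound $2d_2n$ suffices. $\square$

## C The Role of Condition (1)

Li et al. (2021) define projections as nearest points in an unspecified norm. We show that (4) can fail when these projections violate (1), so the condition is a necessary part of reading their statement.

Take $\mathbf\Theta=\mathbb R^2$, $R=\|\cdot\|_1$, $\mathcal M=\overline{\mathcal M}=\operatorname{span}(e_1)$, $\lambda=1/10$, and

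$$
\|\theta\|^2=\theta_1^2+(\theta_1-\theta_2/40)^2,\qquad\theta^*=(5,200),\qquad L(\theta)=\|\theta-\theta^*\|^2 .
$$

Both events hold surely with $\alpha=1$ and $Z=0$, and $\phi=1/\sqrt2$. Since $\|\theta^*-ce_2\|^2=25+(c/40)^2$, the point of $\mathcal M^\perp$ nearest to $\theta^*$ is $0$. The objective is strictly convex and has zero gradient at $(2.95,38)$. This point is therefore $\hat\theta$, and $\|\hat\theta-\theta^*\|>2$.

Let there be two arms with contexts $\pm e_1$, and let $f(x,\theta)=x_1\min\{\|\theta-\theta^*\|-1,\,1\}$. Then $f$ is Lipschitz in each argument with $C_1=C_2=1$, and $k_1=\sqrt2$. We have $f(x,\theta^*)=-x_1$ and $f(x,\hat\theta)=x_1$, so every committed round has regret $2$. The right side of (4) grows by only $0.6/\sqrt2$ per round, so (4) fails for fixed $T_0$ and large $T$.
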